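# On the Approximation Exponents of Single-Sink Network Design Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Terminals in an undirected $n$-vertex graph must send their demands to a root, and carrying $x$ units across an edge $e$ costs $c_ef_e(x/u_e)$. The price $c_e$ and the scale $u_e$ are arbitrary, and the concave function $f_e$ comes from a fixed family $\mathcal F$. We ask how the approximability of this problem depends on $\mathcal F$.

The answer is given by the lower and upper growth exponents $0\le\alpha\le\beta\le1$ of the family. Assume that $\beta>0$ and that NP has no randomized quasi-polynomial-time algorithms. Up to an arbitrarily small change in the exponent, the best ratio achievable in randomized quasi-polynomial time is $\log n$ if $\alpha=0$, and
$$(\log n)^{(1-\alpha)/(2-\alpha)}$$
if $\alpha>0$ and $\beta=1$. In the remaining case it is constant. For example, edge costs $c_e\sqrt x+\ell_ex$ have threshold $(\log n)^{1/3}$, and every exponent in $[0,1/2)$ occurs for some family. In polynomial time we obtain ratio $O(\log^{4/5}n)$ whenever $\alpha>0$. For directed graphs with $\alpha>0$, under the same assumption, the quasi-polynomial-time exponent is $1-\alpha$.

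## 1 Introduction

Single-sink network design with concave costs has a constant-factor approximation when all edge costs are multiples of one function [12]. When the edge costs are unrelated, an $O(\log n)$-approximation is known [17]. Chuzhoy, Gupta, Naor and Sinha [6] separated the two settings by proving $\Omega(\log\log n)$ hardness for Fixed-Charge Network Flow and Cost-Distance. They attributed the difference to non-uniformity, and asked which features of a network design problem determine its approximability.

We answer this question for single-sink problems with concave edge costs, at the resolution of the exponent of $\log n$. Between the constant-factor problems and the logarithmic ones there is a continuum of problems, each with its own power of $\log n$.

**$\mathcal F$-Design:** A *shape* is a nondecreasing concave function $f$ on $[0,\infty)$ with $f(0)=0$ and $f(x)>0$ for $x>0$. It may jump at $0$. Fix a nonempty family $\mathcal F$ of shapes. An instance consists of an undirected $n$-vertex graph, a root $r$, and terminals with positive integer demands of total $D$. Each edge has a cost function
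$$\varphi_e(x)=c_e\,f_e(x/u_e),\qquad c_e\ge0,\quad u_e>0,\quad f_e\in\mathcal F .$$
A solution chooses a path from each terminal to $r$. Its cost is $\sum_e\varphi_e(x_e)$, where the *load* $x_e$ is the total demand using $e$. An edge cost is presented by its values at the powers of two up to $D$, each correct within a factor of two. This determines the cost of every solution up to a constant factor.

Cost-Distance has edge costs $c_e+\ell_ex$ for $x>0$. Fixed-Charge Network Flow, as defined in [6], has edge costs $c_e\lceil x/u_e\rceil$, which are within a factor of two of the shape $1+x$.

**Growth exponents:** For $\lambda\ge1$, let $A(\lambda)$ and $B(\lambda)$ be the infimum and supremum of $f(\lambda x)/f(x)$ over $f\in\mathcal F$ and $x>0$. Define
$$\alpha=\lim_{\lambda\to\infty}\frac{\log A(\lambda)}{\log\lambda},\qquad \beta=\lim_{\lambda\to\infty}\frac{\log B(\lambda)}{\log\lambda}.$$
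These are the Matuszewska indices (see [4]), taken uniformly over the family and over all scales. The limits exist and satisfy $0\le\alpha\le\beta\le1$. For a family of powers $x^p$ they are the infimum and supremum of $p$.

**Approximation exponent:** Let $\gamma(\mathcal F)$ be the infimum of all $\gamma\ge0$ for which $\mathcal F$-Design has a randomized quasi-polynomial-time $O(\log^\gamma n)$-approximation. Ratios and running times of randomized algorithms are in expectation, and hidden constants may depend on $\mathcal F$ and $\epsilon$. All our lower bounds use the following assumption.

> **(H)** NP does not have randomized quasi-polynomial-time algorithms.

### 1.1 Our Results and Related Work

The main result concerns families in which some costs are nearly linear over long ranges, but none is nearly constant over long ranges.

**Theorem 1.1** *Let $0<\alpha<\beta=1$, let $\gamma=\frac{1-\alpha}{2-\alpha}$, and let $\epsilon>0$.*

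1. *$\mathcal F$-Design has a randomized quasi-polynomial-time $O(\log^{\gamma+\epsilon}n)$-approximation.*
2. *Under (H), it has no randomized quasi-polynomial-time $O(\log^{\gamma-\epsilon}n)$-approximation, even with unit demands.*
3. *It has a randomized polynomial-time $O(\log^{4/5}n)$-approximation.*

*Parts 1 and 3 hold for every family with $\alpha>0$.*

The exponent arises as follows. Loads range over about $\log n$ binary scales. A block of $b$ consecutive scales can be handled at once, losing $b^{1-\alpha}$ on the strictly concave part of the cost and only a constant on the linear part. Between blocks, traffic can be returned to the terminals, which means paying the linear part again. The total loss is $b^{1-\alpha}+(\log n)/b$. The hardness proof forces every solution to accept one of these two losses in a typical block.

Treating the remaining cases gives a classification.

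**Theorem 1.2** *Assume (H), and let $\mathcal F$ be any family with $\beta>0$. Then*
$$\gamma(\mathcal F)=\begin{cases}0&\text{if }\alpha>0\text{ and }\beta<1,\\[1mm] \dfrac{1-\alpha}{2-\alpha}&\text{if }\alpha>0\text{ and }\beta=1,\\[2mm] 1&\text{if }\alpha=0.\end{cases}$$
*In the first case there is, unconditionally, a randomized polynomial-time $O(1)$-approximation.*

| Edge costs for $x>0$ | $(\alpha,\beta)$ | Exponent |
|---|---|---|
| $c_ex^{p_e}$ with $0.1\le p_e\le0.9$ | $(0.1,\,0.9)$ | $0$ |
| $c_ex^{0.6}+\ell_ex$ | $(0.6,\,1)$ | $2/7$ |
| $c_e\sqrt x+\ell_ex$ | $(1/2,\,1)$ | $1/3$ |
| $c_e+\ell_ex$, or $c_e\min\{x,u_e\}$ | $(0,\,1)$ | $1$ |

Thus non-uniformity alone does not rule out a constant factor, and fixed charges are not needed for polylogarithmic hardness. As $\alpha$ decreases to $0$ with $\beta=1$, the exponent approaches $1/2$ and then jumps to $1$. We do not treat $\beta=0$, where every shape grows more slowly than every power at all scales, as in the Steiner tree problem.

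The same tools apply to directed graphs, where $\beta$ plays no role.

**Theorem 1.3** *Assume (H). If $\alpha>0$, the approximation exponent of $\mathcal F$-Design in directed graphs is $1-\alpha$.*

**Network Design:** For undirected single-sink instances with concave edge costs, the strongest published hardness we know of is the $\Omega(\log\log n)$ bound of [6]. It uses a weaker assumption than (H), and it relies on fixed charges. Gholami and Hajiaghayi [9] recently proved that the natural linear program for Cost-Distance has a logarithmic integrality gap, and extended the logarithmic upper bound to multicommodity instances with vertex costs. For the families of Theorem 1.1 we know of no earlier superconstant hardness, and no earlier ratio $\log^{1-\Omega(1)}n$. For directed single-sink buy-at-bulk with $k$ terminals, Ghuge and Nagarajan [10] give ratio $O(\log^2k/\log\log k)$ in quasi-polynomial time.

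**Techniques:** The set system in Section 2 is Feige's maximum coverage construction [7], with bounded independence to keep it small. Lemma 3.1 is a variant of the product argument of Halperin and Krauthgamer [15]. The new step in Section 3 is a way of stacking such products so that a detour through a terminal, which an undirected graph cannot forbid, helps in only one of them. Section 4 attaches terminals to nested paths as in [6]. Its charging to edge-disjoint subpaths has a counterpart in [9].

The constant-factor algorithm is the matching algorithm of [17], analyzed scale by scale as in [11]. Our other algorithms combine sampling and redistribution [12, 13] with a tree of vertex sequences [5] and randomized rounding on that tree [8]. The additional ingredient is a rounding that preserves expected loads up to a constant, so that it loses only a constant on linear costs. The polynomial-time version uses sparse covers [2]. Related ways of compressing paths by nearby representatives appear in [3, 14].

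**Paper Outline:** Section 2 prepares the cost functions and the set system. Section 3 proves the lower bounds of Theorems 1.1 and 1.3. Section 4 proves the lower bound for $\alpha=0$, which the classification needs. Section 5 contains the algorithms.

## 2 Cost Functions and Set System Construction

### 2.1 The Cost Functions

Let $\mathcal F^*$ consist of the functions $cf(x/u)$ with $f\in\mathcal F$ and $c,u>0$. Every $\varphi\in\mathcal F^*$ is subadditive, and $\varphi(x)/x$ is nonincreasing.

**Lemma 2.1** *For all $a<\alpha$ and $a'>\beta$ there is a constant $C$ such that*
$$\lambda^a/C\;\le\;\varphi(\lambda x)/\varphi(x)\;\le\;C\lambda^{a'}\qquad(\varphi\in\mathcal F^*,\ x>0,\ \lambda\ge1).\tag{1}$$
*Moreover, for every $\lambda\ge1$, $\mathcal F^*$ contains the following functions, each equal to $1$ at $x=1$:*

- *a* slow *function $g$, with $g(\lambda)\le2\lambda^\alpha$;*
- *if $\beta=1$, a* nearly linear *function $f$, with $x/2\le f(x)\le x$ on $[1,\lambda]$;*
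- *if $\beta>0$, a* fast *function $f$, with $f(x)\ge x^{\beta/2}$ on $[1,\lambda]$.*

**Proof.** The functions $A$ and $B$ are monotone, $A$ is supermultiplicative, and $B$ is submultiplicative. By Fekete's lemma the limits $\alpha,\beta$ exist, and $A(\lambda)\le\lambda^\alpha$ and $B(\lambda)\ge\lambda^\beta$ for all $\lambda$. This gives (1) and the slow function. If $\beta=1$, it gives $f$ with $f(1)=1$ and $f(\lambda)\ge\lambda/2$, which is nearly linear by concavity.

For the fast function, choose $L$ with $L^{\beta/2}\ge2\lambda$, and $f_0\in\mathcal F^*$ with $f_0(1)=1$ and $f_0(L)\ge L^\beta/2$. Let $x_0$ minimize $f_0(x)/x^{\beta/2}$ on $[1,L]$. Then $f_0(x_0)\le L^{\beta/2}$, so $L/x_0\ge f_0(L)/f_0(x_0)\ge\lambda$. Take $f(x)=f_0(x_0x)/f_0(x_0)$. $\square$

No computability assumption on $\mathcal F$ is needed. Our reductions produce $N$-vertex instances using these functions with $\lambda$ a power of two, and with $\lambda$ and all arguments between $N^{-O(1)}$ and $N^{O(1)}$. Round the values of such a function at the powers of $1.1$ down to powers of $1.1$. Consecutive exponents differ by $0$ or $1$, so $O(\log^2N)$ bits of advice describe all the functions accurately enough. Since $N$ will be quasi-polynomial, a SAT algorithm can try every advice string and use self-reducibility to look for a satisfying assignment [16].

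We also use the following standard fact.

**Lemma 2.2** *In a directed or undirected instance, any routing that splits demands among walks can be converted in polynomial time into a routing along a tree, of no greater cost.*

**Proof.** Give each used edge a length equal to a supergradient of $\varphi_e$ at its load. Reroute along a shortest-path tree in the used edges. The linearized cost does not increase, and it bounds the true cost from above. $\square$

### 2.2 The Set System

**Theorem 2.3** *Given a 3SAT formula $\Phi$ of size $n_0$ and $\eta\in(0,1/2]$, one can construct in time $(n_0/\eta)^{O(\log(1/\eta))}$ a universe $U$, with uniform probability measure $\mu$, and a family $\mathcal S$ of subsets of $U$. The family is divided into $m$ groups, and every set has measure $1/m$.*

- *If $\Phi$ is satisfiable, some choice of one set from each group partitions $U$.*
- *Otherwise, every $\mathcal A\subseteq\mathcal S$ satisfies*
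$$\mu\Big(\bigcup\mathcal A\Big)\le1-e^{-|\mathcal A|/m}+\eta.\tag{2}$$

**Proof.** We use the $\ell$-fold repeated clause–variable game for 3SAT(5) [1, 7, 18]. It is a biregular bipartite graph on $X\cup Y$, of size $n_0^{O(\ell)}$, in which each $w\in Y$ has degree $q=5^\ell$. Vertices of $X$ have $7^\ell$ labels, and vertices of $Y$ have a label set $\Sigma$ of size $2^\ell$. An edge $uw$ is satisfied if a given map $\pi_{uw}$ sends the label of $u$ to that of $w$. If $\Phi$ is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $\delta=2^{-\Omega(\ell)}$.

Regard $\Sigma$ as a subset of the field $\mathbb F_q$. For each $w\in Y$, fix a bijection $\iota_w$ from its neighbors to $\mathbb F_q$. Put $s_0=\ln(2/\eta)$ and $h=\lceil e^2s_0\rceil$. Choose $\ell=O(\log(1/\eta))$ so that $q\ge h$ and $s_0(1+s_0)\sqrt\delta\le\eta/2$.

The elements are the pairs $(w,P)$, where $w\in Y$ and $P$ is a polynomial over $\mathbb F_q$ of degree less than $h$. There is a group for each $u\in X$. For each label $\tau$ of $u$, it contains the set
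$$S(u,\tau)=\{(w,P): w\text{ is adjacent to }u,\ P(\pi_{uw}(\tau))=\iota_w(u)\}.$$
This set has measure $\deg(u)/(q|Y|)=1/|X|$, so $m=|X|$.

**Yes-instances:** Take the sets of a labeling that satisfies all edges. If $w$ has label $\sigma$, then $(w,P)$ lies in exactly one of them, the one belonging to $u=\iota_w^{-1}(P(\sigma))$.

**No-instances:** Let $s=|\mathcal A|/m$. We may assume $s\le s_0$, since otherwise (2) is trivial. The family $\mathcal A$ gives each $u$ a list of labels, of average length $s$. Let $p_{w\sigma}$ be the fraction of neighbors of $w$ that have a listed label projecting to $\sigma$. Put $s_w=\sum_\sigma p_{w\sigma}$ and $p_w=\max_\sigma p_{w\sigma}$. By regularity, $\mathbb E_w s_w\le s$.

Give each $w$ a label attaining $p_w$, and each $u$ a random label from its list, if the list is nonempty. At most a fraction $s\sqrt\delta$ of the edges meet a list longer than $\delta^{-1/2}$. Hence $\delta\ge\sqrt\delta\,(\mathbb E_wp_w-s\sqrt\delta)$, which gives $\mathbb E_wp_w\le(1+s_0)\sqrt\delta$.

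Fix $w$ and choose $P$ at random. The event that $(w,P)$ is covered is a union of $h$-wise independent events, one for each $\sigma$, with probabilities $p_{w\sigma}$. By the Bonferroni inequalities, its probability is within $s_w^h/h!$ of $1-\prod_\sigma(1-p_{w\sigma})$. Also,
$$\prod_\sigma(1-p_{w\sigma})\ge e^{-s_w}-\sum_\sigma p_{w\sigma}^2,$$
and $s_0^h/h!\le e^{-h}\le\eta/2$. So if $s_w\le s_0$, the probability is at most
$$1-e^{-s_w}+s_0p_w+\eta/2 .$$
If $s_w>s_0$, this expression exceeds $1$, so the bound holds then too. Averaging over $w$ and applying Jensen's inequality gives (2). $\square$

## 3 Hardness with Nearly Linear Costs

Throughout this section $0<\alpha<1$, and $\beta=1$ except in the directed case at the end. We use $\alpha$ only through the upper bound on the slow function. By increasing it slightly, we may therefore assume that it is rational.

### 3.1 The Reduction

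Let $b$ be a large power of two and let $K=\lfloor b^{1-\alpha}\rfloor$. Apply Theorem 2.3 with $\eta=b^{-2}$.

A *block* is the tree whose nodes are the sequences $v=(S_1,\dots,S_j)\in\mathcal S^j$ for $0\le j\le b$. The parent of a node is obtained by deleting its last entry, and we write $|v|=j$. A leaf $(S_1,\dots,S_b)$ *contains* $\omega\in U^b$ if $\omega_i\in S_i$ for all $i$.

We stack $K$ levels of blocks, separated by vertices called *junctions*. A junction of level $i$ has an *address* in $(U^b)^i$.

- The root $r$ is the junction of level $0$, and its address is empty.
- For $1\le i\le K$, each junction of level $i-1$ is the top node of its own block of level $i$.
- Consider a block whose top has address $(\omega^1,\dots,\omega^{i-1})$. For each leaf, and each $\omega^i$ that the leaf contains, attach to the leaf a new junction with address $(\omega^1,\dots,\omega^i)$. The attaching edge has cost zero.

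So far the graph is a tree, in which many junctions have the same address. For each $t\in(U^b)^K$, add a terminal $t$ of unit demand. Join it by an *access edge* to every junction of level $K$ whose address is $t$.

We measure loads as fractions of the total demand $D=|U|^{bK}$. Every access edge has a nearly linear cost, scaled to lie between $x/2$ and $x$ on $[1/D,1]$. The edge above a non-top node $v$ of a level-$i$ block has *nominal load*
$$y_v=|U|^{-b(i-1)}m^{-|v|}.$$
With $g$ a slow function for $\lambda=b$, the cost of this edge is
$$\varphi_v(x)=\frac{y_v}{2Kb^{1+\alpha}}\;g\!\left(\frac{bx}{y_v}\right).$$
Thus $\varphi_v(y_v)\le y_v/(Kb)$, and
$$\varphi_v(x)\ge\frac{y_v}{2Kb^{1+\alpha}}\ \text{ for }x\ge\frac{y_v}b,\qquad\quad\frac{\varphi_v(x)}x\ge\frac1{2Kb^\alpha}\ \text{ for }0<x\le\frac{y_v}b.\tag{3}$$

### 3.2 Yes-instance

Fix a partition of $U$ by sets of $\mathcal S$. We describe the path of $t=(\omega^1,\dots,\omega^K)$ from the root downward. In level $i$ it descends to the leaf whose $j$th entry is the part containing $\omega^i_j$, and continues to the junction for $\omega^i$. It ends with an access edge.

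Every used block edge carries exactly its nominal load. Each of the $Kb$ layers of block edges carries total load $1$, and so costs at most $1/(Kb)$. The access edges cost at most $1$ in total. The solution therefore costs at most $2$.

### 3.3 No-instance

We first study one block. For a set $\mathcal H$ of its nodes, put $w(\mathcal H)=\sum_{v\in\mathcal H}m^{-|v|}$. Say that $\mathcal H$ *catches* $\omega\in U^b$ if some leaf containing $\omega$ has at least $b/2$ nodes of $\mathcal H$ on its path to the top.

**Lemma 3.1** *If $\Phi$ is unsatisfiable, every set $\mathcal H$ catches at most a fraction $\kappa\,w(\mathcal H)$ of $U^b$, where $\kappa=O(b^{-2}\log^2b)$.*

**Proof.** Let $\theta=8\ln b/b$. The tangent to $1-e^{-s}$ of slope $1-\theta$ shows that $1-e^{-s}\le(1-\theta)s+\theta^2$. Since $\eta\le\theta^2$, (2) gives
$$\mu\Big(\bigcup\mathcal A\Big)\le(1-\theta)|\mathcal A|/m+2\theta^2.\tag{4}$$

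Let $v$ have depth $j$, and let $k\ge1$. Call a suffix $(\omega_{j+1},\dots,\omega_b)$ *$k$-good for $v$* if some path from $v$ down to a leaf $(S_1,\dots,S_b)$ has $\omega_i\in S_i$ for all $i>j$ and contains at least $k$ nodes of $\mathcal H$, counting $v$. Let $p(v,k)$ be the fraction of such suffixes. Define
$$w_v=\mathbf 1[v\in\mathcal H]+\frac1m\sum_{v'\text{ child of }v}w_{v'},\qquad\kappa_k=2\theta^2+(1-\theta)^{k-1}.$$
We prove $p(v,k)\le\kappa_kw_v$ by induction from the leaves.

If $v\notin\mathcal H$, the union bound gives $p(v,k)\le\frac1m\sum_{v'}p(v',k)\le\kappa_kw_v$. If $v\in\mathcal H$ and $k=1$, then $\kappa_1w_v\ge1$. If $v\in\mathcal H$ is a leaf and $k\ge2$, then $p(v,k)=0$.

In the remaining case, fix $\omega_{j+2},\dots,\omega_b$. Let $\mathcal A$ consist of the sets $S$ for which this suffix is $(k-1)$-good for the child $(v,S)$. The values of $\omega_{j+1}$ that make the longer suffix $k$-good for $v$ form the set $\bigcup\mathcal A$. Averaging (4) over the fixed coordinates gives
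$$p(v,k)\le(1-\theta)\kappa_{k-1}(w_v-1)+2\theta^2\le\kappa_kw_v .$$

At the top of the block $w_v=w(\mathcal H)$, and $\kappa_{b/2}\le2\theta^2+b^{-2}$. $\square$

**Theorem 3.2** *If $\Phi$ is unsatisfiable, every solution costs $\Omega(b^{1-\alpha}/\log^2b)$.*

**Proof.** Consider a solution of cost $Z$. Give each used edge the *price* $\varphi_e(x_e)/x_e$. Then $Z$ is the average, over the terminals, of the total price of their paths.

Call a non-top block node $v$ *heavy* if the edge above it has load at least $y_v/b$. By (3),
$$\sum_{v\text{ heavy}}y_v\le2Kb^{1+\alpha}Z .$$
Say that $t=(\omega^1,\dots,\omega^K)$ is *caught at level $i$* if $\omega^i$ is caught by the heavy nodes of some block whose top has address $(\omega^1,\dots,\omega^{i-1})$. A given level-$i$ block has the right address for a fraction $|U|^{-b(i-1)}$ of the terminals. Apply Lemma 3.1 to every block and sum. The average number of levels at which a terminal is caught is at most
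$$\kappa\sum_{v\text{ heavy}}y_v\le2\kappa Kb^{1+\alpha}Z.\tag{5}$$

Fix $t$, and let $J_i$ be the first junction of level $i$ on its path to $r$. We claim that $J_i$ has address $(\omega^1,\dots,\omega^i)$, and that these junctions occur in the order $J_K,\dots,J_0$. Let $V_i$ consist of the terminals with this prefix, together with all tree vertices strictly below a level-$i$ junction with this address. The set $V_i$ contains $t$ and contains no junction of level at most $i$. Every edge leaving it ends at a level-$i$ junction with this address. So $J_i$ is the first vertex of the path outside $V_i$, and the claim follows.

Consider the segment of the path from $J_i$ to $J_{i-1}$. If it uses an access edge, its price is at least $1/2$. Otherwise it is a simple path in the tree with no interior junction of level $i-1$. It therefore climbs from $J_i$ through a leaf containing $\omega^i$ to the top of that leaf's block. If $t$ is not caught at level $i$, at least $b/2$ of the block edges on this climb have load below $y_v/b$. By (3), their total price is at least $b^{1-\alpha}/(4K)\ge1/4$.

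The segments are edge-disjoint, so $t$ pays at least $1/4$ for each level at which it is not caught. By (5), and since $Kb^{1+\alpha}\le b^2$,
$$4Z\ge K-2\kappa b^2Z .$$
Hence $Z\ge K/(4+2\kappa b^2)=\Omega(b^{1-\alpha}/\log^2b)$. $\square$

### 3.4 Setting the Parameters

Let $b=\Theta(\log^cn_0)$ for a large constant $c$. The number $N$ of vertices satisfies
$$\log N=O\big(Kb\log(|\mathcal S||U|)\big)=O\big(b^{2-\alpha+2/c}\big),$$
so the reduction takes quasi-polynomial time. The gap between the two cases is $\Omega(b^{1-\alpha}/\log^2b)$. For $c$ large enough, this exceeds any constant multiple of $(\log N)^{(1-\alpha)/(2-\alpha)-\epsilon}$. This proves part 2 of Theorem 1.1.

For directed graphs, take $K=1$, orient every edge toward the root, and make the access arcs free. No nearly linear function is needed. A Yes-instance costs at most $1$. In a No-instance every terminal must climb the block, so (3) and (5) give
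$$Z\ge(1-2\kappa b^{1+\alpha}Z)\,b^{1-\alpha}/4 .$$
The gap is again $\Omega(b^{1-\alpha}/\log^2b)$, but now $\log N=O(b^{1+2/c})$. This proves the lower bound of Theorem 1.3 for $\alpha<1$. For $\alpha=1$ no lower bound is needed.

## 4 Hardness with Nearly Constant Costs

**Theorem 4.1** *Let $\alpha=0<\beta$ and $\epsilon>0$. Under (H), $\mathcal F$-Design has no randomized quasi-polynomial-time $O(\log^{1-\epsilon}n)$-approximation.*

### 4.1 The Reduction

Let $k$ be a large integer, and apply Theorem 2.3 with $\eta=k^{-2}$. Consider words over the alphabet $U\times\{0,1\}$, which has size $M=2|U|$. For each word $w$ of length at most $k$, we define a series-parallel graph $\Gamma(w)$ with two *ends*.

If $|w|=k$, then $\Gamma(w)$ is a single edge. Otherwise it consists of two *halves*, numbered $0$ and $1$, joined in series at a *middle* vertex. Half $i$ is a series of $m$ sections, one for each group. A section has one parallel branch for each set $S$ in its group. That branch is a series of fresh copies of $\Gamma(w\,(\omega,i))$, one for each $\omega\in S$. Every end-to-end path of $\Gamma(w)$ has $M^{k-|w|}$ edges.

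The instance consists of $\Gamma(\emptyset)$, a root $r$, and a terminal $t_w$ for each word $w$ of length $j<k$. For each copy of $\Gamma(w)$ we add three *links of level $j$*. One joins its middle to $t_w$, and the other two join its ends to $r$. Parallel edges can be removed by subdividing with zero-cost edges.

Choose an integer $\Lambda=(Mk)^{O(1)}$ with $\Lambda^{\beta/2}\ge Mk$. The terminal $t_w$ has demand $d_j=\Lambda^{k-j}$, where $j=|w|$. Take a slow function $g$ and a fast function $f$ for a power of two $\lambda\in[D,2D)$. Since $\alpha=0$, we have $1\le g\le2$ on $[1,D]$. Each edge of $\Gamma(\emptyset)$ costs $M^{-k}g(x)$, and each link of level $j$ costs $M^{-j}k^{-1}f(x/d_j)$.

### 4.2 Yes-instance

Take the end-to-end path of $\Gamma(\emptyset)$ that always chooses the sets of the partition. It passes through exactly one copy of each $\Gamma(w)$. Route $t_w$ to the middle of that copy, along the path to one of its ends, and then to $r$ by that copy's link. The path costs at most $2$, and the links of each level cost $2/k$. The total is at most $4$.

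### 4.3 No-instance

A path *visits* a word $w'$ if it passes from end to end through a copy of $\Gamma(w')$.

**Lemma 4.2** *If $\Phi$ is unsatisfiable and $1\le i\le k-|w|$, an end-to-end path of $\Gamma(w)$ visits at most a fraction $2/i+i\eta$ of the extensions of $w$ by $i$ letters.*

**Proof.** Let $\theta_1=1$ and $\theta_{i+1}=1-e^{-\theta_i}$. We show by induction on $i$ that any $\nu$ end-to-end paths of copies of $\Gamma(w)$ together visit at most a fraction $1-e^{-\theta_i\nu}+i\eta$ of the extensions.

Consider the extensions that begin in one fixed half. There the paths choose $\nu m$ sets, counted with multiplicity. Let $\nu_\omega$ of these contain $\omega$. The fraction of these extensions that are visited is at most
$$\mathbb E_\omega\big[1-(1-\theta_i)^{\nu_\omega}\big]+(i-1)\eta .$$
For $i=1$ this is immediate, with $0^0=1$. For $i>1$ it is the induction hypothesis. The expectation equals the expected measure covered when each chosen set is kept independently with probability $\theta_i$. By (2) and Jensen's inequality it is at most $1-e^{-\theta_i\nu}+\eta$. This completes the induction.

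Finally, $1-e^{-x}\le2x/(2+x)$ gives $1/\theta_{i+1}\ge1/\theta_i+1/2$, so $\theta_i\le2/i$. Take $\nu=1$. $\square$

**Proof of Theorem 4.1.** Let $\Phi$ be unsatisfiable, and consider a solution of cost $Z$. Give each word $w$ with $|w|<k$ the weight $M^{-|w|}$. The total weight is $k$.

The path of $t_w$ first enters the middle of some copy $C_w$ of $\Gamma(w)$. Call $w$ *honest* if the path then stays in $C_w$ until it reaches an end. In that case it contains a *crossing*, meaning an end-to-end path of one half of $C_w$.

If $w$ is not honest, its path leaves an interior vertex of $C_w$ by a link of some level $j'>j=|w|$. That link costs at least
$$M^{-j'}k^{-1}f(\Lambda^{j'-j})\ge M^{-j}.$$
Copies of the same depth have disjoint interiors, so a link is charged in this way by at most one word of each length. The weights charged to it sum to at most twice the largest. Hence the dishonest words have total weight at most $2Z$.

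Process the honest words by increasing length. *Select* $w$ unless the crossing of an already selected word visits it. A crossing shares an edge with a deeper copy only if it passes through that copy. The selected crossings are therefore edge-disjoint. Each costs at least half the weight of its word, so the selected words have total weight at most $2Z$.

Every honest word is selected or is visited by a selected crossing. A crossing extends to an end-to-end path, so Lemma 4.2 applies to it. Consequently
$$k\le2Z+2Z\Big(1+\sum_{i=1}^k(2/i+i\eta)\Big)=O(Z\log k).$$
The gap is $\Omega(k/\log k)$. For $k=\Theta(\log^cn_0)$, the logarithms of the instance size and of $D$ are $O(k^{1+2/c})$. Taking $c$ large proves the theorem. $\square$

## 5 Approximation Algorithms

Throughout this section $\alpha>0$. Fix a rational $a\in(0,\alpha)$, and assume that $n$ is large. An algorithm can replace each input table by a concave function that agrees with it within a constant factor on $[1,D]$ and grows like $x^a$ outside this range. This preserves (1) up to the value of $C$. We therefore treat each $\varphi_e$ as known exactly.

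We may also assume that there are at most $n^2$ unit demands, several of which may share a vertex. To see this, put demands in $[n^j,n^{j+1})$ into class $j$, and restrict an optimal solution to each class. If $J$ is the largest class using $e$, then $x_e\ge n^J$, while class $j$ contributes at most $\min\{x_e,n^{j+2}\}$. By (1), the costs of $e$ in the restricted solutions sum to $O(\varphi_e(x_e))$. So we can solve the classes separately. Within class $j$, round the demands up to multiples of $n^j$, losing a factor of two, and split them into units of that size.

Our algorithms route the units along walks, in several stages. By subadditivity we may add up the costs of the stages, and Lemma 2.2 then produces a tree. Let $T^*$ be an optimal tree, with loads $x_e\ge1$ and cost $\mathrm{OPT}$.

### 5.1 A Constant Factor when $\beta<1$

Fix $a'\in(\beta,1)$. In phase $i=0,1,\dots$, the undelivered demand forms packets of size $2^i$. If their number is odd, add a dummy packet at $r$. Find a minimum-cost perfect matching of the packets, using shortest paths under the lengths $\varphi_e(2^i)$. Deliver the packet matched to the dummy. In every other pair, a fair coin chooses one packet, which travels to the other and merges with it.

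The expected demand at a vertex never increases. So the probability that some packet lies below the edge $e$ of $T^*$ in phase $i$ is at most $x_e/2^i$. An even number of points in a tree can be paired by edge-disjoint paths, and these use $e$ only if some point lies below it. By (1), the expected cost of all phases is at most
$$\sum_e\sum_i\varphi_e(2^i)\min\Big\{1,\frac{x_e}{2^i}\Big\}\le C\sum_e\varphi_e(x_e)\sum_i\min\Big\{\Big(\frac{2^i}{x_e}\Big)^a,\Big(\frac{x_e}{2^i}\Big)^{1-a'}\Big\}=O(\mathrm{OPT}).$$

### 5.2 Routing in Bundles

This subsection also applies to directed graphs. We are given a set $P$ of unit packets, a set of sinks, and an integer $H$. Put
$$R=8(H+1),\qquad\psi_e(x)=R\,\varphi_e(x/R).$$
Then $\varphi_e\le\psi_e\le CR^{1-a}\varphi_e$, while $\psi_e=\varphi_e$ for a linear cost. Let $\mathrm{dist}_i$ denote distance under the lengths $\psi_e(2^i)$. Note that $\mathrm{dist}_i\le\mathrm{dist}_{i+1}\le2\,\mathrm{dist}_i$.

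A *plan* is a forest of *bundles*. Each bundle has a level in $\{0,\dots,H\}$ and a *position*, which is a vertex. There is one level-$0$ bundle for each packet. A bundle of level $i\ge1$ has one or two children of level $i-1$. The cost of a plan has two parts.

- Each packet pays $\mathrm{dist}_0$ from its location to the position of its level-$0$ bundle.
- Each level-$i$ bundle pays $\mathrm{dist}_i$ from its position to that of its parent, or to the nearest sink if it has no parent.

The *itinerary* of a bundle lists the levels and positions of the bundle and its ancestors. An itinerary $\sigma$ determines the bundle's level $i(\sigma)$, its position $v(\sigma)$, and its payment $\ell_\sigma$. The *parent* of $\sigma$ is obtained by deleting its first entry, provided an entry remains. A *catalog* is a set of itineraries closed under taking parents, so it is a forest.

**Lemma 5.1** *Given a catalog $\mathcal C$, a randomized algorithm routes all packets to sinks in time polynomial in $|\mathcal C|$ and the input size. Its expected cost under $\varphi$ is at most a constant times the cost of the best plan whose itineraries lie in $\mathcal C$.*

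**Proof.** Solve the following linear program, with $\sigma\in\mathcal C$ and $t\in P$:
$$\begin{aligned}\min\quad&\sum_\sigma\ell_\sigma\xi_\sigma+\sum_t\sum_{i(\sigma)=0}\mathrm{dist}_0(t,v(\sigma))\,y_{t\sigma}\\ \text{s.t.}\quad&\sum_{i(\sigma)=0}y_{t\sigma}=1,\qquad y_{t\sigma}=\sum_{\sigma'\text{ child of }\sigma}y_{t\sigma'}\quad\text{if }i(\sigma)\ge1,\\&0\le y_{t\sigma}\le\xi_\sigma\le|P|,\qquad\sum_ty_{t\sigma}\le2^{i(\sigma)}\xi_\sigma .\end{aligned}$$
A plan gives a feasible solution of the same cost. Let $\xi_\sigma$ count its bundles with itinerary $\sigma$, and let $y_{t\sigma}$ indicate that $t$ belongs to one of them.

Take an optimal solution, and discard every $\sigma$ with $\xi_\sigma=0$ together with its descendants. We round it in independent rounds $j=0,1,\dots$.

In a round, each parentless $\sigma$ receives a random number of *tokens*, with mean $R\xi_\sigma$. Each token of any $\sigma$ then creates, for each child $\sigma'$, a random number of tokens with mean $\xi_{\sigma'}/\xi_\sigma$. Each of these numbers is obtained independently by rounding its mean up or down, so its variance is at most its mean. The expected number of tokens of $\sigma$ is $R\xi_\sigma$.

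Fix a packet $t$. Give each token of a level-$0$ itinerary $\sigma$ the weight $y_{t\sigma}/(R\xi_\sigma)$. Let $Z_t$ be the total weight, so that $\mathbb EZ_t=1$. For any $\sigma$, let $W_\sigma$ be the weight descending from one of its tokens. Then
$$\mathbb EW_\sigma=\frac{y_{t\sigma}}{R\xi_\sigma},\qquad\operatorname{Var}W_\sigma\le\sum_{\sigma'\text{ child of }\sigma}\frac{\xi_{\sigma'}}{\xi_\sigma}\,\mathbb EW_{\sigma'}^2 .$$
Likewise, $\operatorname{Var}Z_t$ is at most the sum of $R\xi_\sigma\,\mathbb EW_\sigma^2$ over the parentless $\sigma$. Unrolling the recursion gives
$$\operatorname{Var}Z_t\le\sum_\sigma\frac{y_{t\sigma}^2}{R\xi_\sigma}\le\frac1R\sum_\sigma y_{t\sigma}\le\frac{H+1}R=\frac18 .$$
By Chebyshev's inequality, $Z_t\ge1/2$ with probability at least $1/2$.

If $Z_t\ge1/2$ and $t$ is still unrouted, it picks a level-$0$ token with probability proportional to weight. It travels to that token's position and follows the itinerary to a sink, along fixed shortest paths that define the payments. The probability that $t$ uses $\sigma$ in round $j$ is at most $2^{1-j}y_{t\sigma}$. In particular, the initial trips cost at most four times the second term of the objective, in expectation.

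Let $N$ be the number of packets that use a level-$i$ itinerary $\sigma$ in round $j$. Then
$$\Pr[N>0]\le R\xi_\sigma,\qquad\mathbb EN\le2^{i+1-j}\xi_\sigma .$$
For every $z>0$ we have $\varphi_e(N)\le\varphi_e(z)\,(\mathbf 1[N>0]+N/z)$. Taking $z=2^{i-j}/R$ gives
$$\mathbb E\varphi_e(N)\le3\xi_\sigma\psi_e(2^{i-j})\le3C\,2^{-aj}\,\xi_\sigma\psi_e(2^i).$$
Summing over the edges of the path of $\sigma$, and then over $j$, gives $O(\ell_\sigma\xi_\sigma)$. The expected numbers of rounds and tokens are polynomially bounded. $\square$

**Lemma 5.2** *Suppose at most $2^H$ packets are sent along a tree to a vertex $v$, with loads $z_e$. They can be arranged in bundles, with the level-$0$ bundles at their starting points and exactly $2^i$ packets in each level-$i$ bundle, at cost $O(\sum_e\psi_e(z_e))$. Here parentless bundles pay for travel to $v$.*

**Proof.** Work from the leaves toward $v$. At each vertex, merge pairs of bundles of equal level until all levels are distinct. The bundles crossing $e$ then correspond to the binary digits of $z_e$. By (1), $\sum_{2^i\le z_e}\psi_e(2^i)=O(\psi_e(z_e))$. $\square$

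**Proof of Theorem 1.3.** Take $r$ as the only sink and $H=\lceil2\log_2n\rceil$. Use the catalog of all $n^{O(H)}$ itineraries. Applied to $T^*$, Lemma 5.2 gives a plan of cost $O(H^{1-a}\,\mathrm{OPT})$. Lemma 5.1 then gives ratio $O(\log^{1-a}n)$, and $a$ can be arbitrarily close to $\alpha$. The lower bound was proved in Section 3.4. $\square$

### 5.3 The Undirected Algorithm

Let $b$ be an integer with $(\log_2n)^{1/5}\le b\le\log_2n$. Put
$$\Lambda=2^b,\qquad K=\lceil2\log_2n/b\rceil,\qquad H=3b .$$
For large $n$ we have $\Lambda\ge\max\{K,R,5\ln n\}$.

In phase $i=0,\dots,K-1$, the undelivered demand is held in packets of size $s=\Lambda^i$. A packet may be only partly full, but we pay for it as if it were full. A phase has three steps.

1. Mark each packet independently with probability $\Lambda^{-2}$. The sinks are $r$ and the locations of the marked packets.
2. Route all packets to sinks by Lemma 5.1, using the cost functions $x\mapsto\varphi_e(sx)$. Packets routed to $r$ are finished. The catalog is specified below, and it always contains the one-entry itineraries of level $0$.
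3. At each other sink, divide the arrivals into groups of $\Lambda$, with at most one incomplete group. Each group becomes one packet of the next phase. An incomplete group stays where it is. A complete group picks a uniformly random member and retraces that member's route to its starting point.

After the last phase, each remaining packet goes to $r$ by a path that is cheapest for its size $\Lambda^K$.

A packet at a vertex gives rise, in expectation, to at most $\Lambda^{-1}+\Lambda^{-2}$ packets at that vertex in the next phase. Let $n_e$ be the number of packets below the edge $e$ of $T^*$ when the packet size is $s$. Since $(1+1/\Lambda)^K\le3$,
$$\mathbb En_e\le3x_e/s.\tag{6}$$
In the final trips $s=\Lambda^K\ge x_e$, so their expected cost is at most $\sum_e3(x_e/s)\varphi_e(s)\le3\,\mathrm{OPT}$. In step 3, the expected load of each edge is at most its load in step 2. By Jensen's inequality, step 3 costs no more than step 2 in expectation. It remains to exhibit cheap plans for step 2.

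Fix a phase, so that now $\psi_e(x)=R\varphi_e(sx/R)$. Call an edge of $T^*$ *thin* if $x_e\le s/R$, and *thick* otherwise. The thick edges, together with $r$, form a subtree. The *gate* of a packet $t$ is the first vertex of this subtree on the path from $t$ to $r$ in $T^*$. Put
$$\lambda_t=\sum_{e\text{ thin, above }t}\frac s{x_e}\,\varphi_e(x_e).$$
Since $\varphi_e(x)/x$ is nonincreasing, for every level $j$ we have
$$\mathrm{dist}_j(t,\mathrm{gate}(t))\le2^j\lambda_t.\tag{7}$$

List the packets in depth-first order of $T^*$. Cut the list into *clusters* by cutting after each marked packet. The *leader* $l(Q)$ of a cluster $Q$ is its marked packet. If the last cluster has none, its leader is $r$, which is its own gate and has $\lambda_r=0$. For a thick edge $e$, let $z_{Qe}$ count the packets of $Q$ that $e$ separates from $l(Q)$. Define
$$\mathrm{Thin}=\sum_t\lambda_t+\sum_Q|Q|\,\lambda_{l(Q)},\qquad\mathrm{Thick}=\sum_Q\sum_{e\text{ thick}}\varphi_e(s\,z_{Qe}).$$

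**Lemma 5.3** *In each phase, $\mathbb E\,\mathrm{Thin}\le6\,\mathrm{OPT}$. The sum of $\mathbb E\,\mathrm{Thick}$ over all phases is $O(\mathrm{OPT})$.*

**Proof.** Condition on the list. A packet is marked with probability $\Lambda^{-2}$, and its cluster then has expected size at most $\Lambda^2$. So each packet leads at most one packet in expectation. By (6), $\mathbb E\sum_t\lambda_t\le3\,\mathrm{OPT}$, and the first claim follows.

The packets below $e$ form an interval of the list, so $z_{Qe}>0$ for at most two clusters. A packet counted in $\sum_Qz_{Qe}$ lies below $e$ or has its leader below $e$. Hence $\mathbb E\sum_Qz_{Qe}\le6x_e/s$. By Jensen's inequality, $e$ contributes at most $12\varphi_e(x_e)$ to $\mathbb E\,\mathrm{Thick}$ in any phase.

The two clusters straddle fixed boundaries in the list, with $r$ regarded as its final entry. Each therefore has expected size at most $2\Lambda^2$. This gives a second bound, $2\varphi_e(4\Lambda^2s)$, on the same contribution.

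Over the phases with $\Lambda^2s\le x_e$, the second bounds sum geometrically to $O(\varphi_e(x_e))$, by (1). When $s\ge Rx_e$, the edge is thin and contributes nothing. Since $R\le\Lambda$, at most three phases remain, and we use the first bound for them. $\square$

Call a phase *regular* if every cluster has at most $2^H=\Lambda^3$ packets. Given the list, a phase is irregular with probability at most $n^2e^{-\Lambda}\le n^{-3}$. In that event, use the plan in which every packet travels alone. It costs at most $\sum_en_eR(1+s/x_e)\varphi_e(x_e)$, which has expectation $O(Rn^2\,\mathrm{OPT})$ by (6). Irregularity thus adds only $O(\mathrm{OPT})$ per phase in expectation, and from now on we consider regular phases.

### 5.4 Quasi-Polynomial Time

Use the catalog of all $n^{O(b)}$ itineraries. Place each level-$0$ bundle at its packet's gate. For each cluster, apply Lemma 5.2 to the routing through the thick subtree to the gate of its leader. Then let the parentless bundles continue to the leader's location, which is a sink. By (7), this plan costs at most
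$$\mathrm{Thin}+O(b^{1-a})\,\mathrm{Thick}.$$
By Lemmas 5.1 and 5.3, the approximation ratio is $O(K+b^{1-a})$. Choosing $b=\lceil(\log_2n)^{1/(2-a)}\rceil$ gives $O\big((\log n)^{(1-a)/(2-a)}\big)$. Taking $a$ close to $\alpha$ proves part 1 of Theorem 1.1.

**Proof of Theorem 1.2.** The first case is Section 5.1. The second is Theorem 1.1, whose first part also gives exponent $0$ when $\alpha=1$. In the third case, the lower bound is Theorem 4.1. The upper bound is the $O(\log n)$-approximation for arbitrary concave edge costs [17]; see also [9, Theorem 5.3]. $\square$

### 5.5 Polynomial Time

We now shrink the catalog. We use the sparse cover theorem [2]: for any $n$-point pseudometric, radius $\Delta\ge0$ and integer $H\ge1$, one can find in polynomial time a collection of *cells* with the following properties.

- Every ball of radius $\Delta$ lies in some cell.
- Every cell has diameter $O(H\Delta)$.
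- Every point lies in $O(Hn^{1/H})$ cells.

A *scale* $\rho$ is either zero or a power of two. We keep only the powers of two between the least positive value of any $2^{-i}\mathrm{dist}_i(u,v)$ and $2(H+1)$ times the largest such value. There are polynomially many scales. For each scale and each level $1\le i\le H$, take a cover of $\mathrm{dist}_i$ with radius $2^i\rho$, and fix a *center* in each cell.

The catalog consists of the following itineraries and their ancestors. The positions are $(v,c_1,\dots,c_j)$, at levels $0,\dots,j$ with $0\le j\le H$. For one common scale $\rho$, each $c_i$ must be the center of a level-$i$ cell containing $v$. The number of itineraries per scale is at most
$$(H+1)^2\cdot n\cdot O(Hn^{1/H})^H=n^2H^{O(H)}.$$

**Lemma 5.4** *In a regular phase, this catalog admits a plan of cost at most $2\,\mathrm{Thin}+O(b^4)\,\mathrm{Thick}$.*

**Proof.** Place the level-$0$ bundles at the gates, at cost at most $\sum_t\lambda_t$. We treat each cluster $Q$ in several passes. Let $Q'$ be the set of its packets not yet handled.

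Apply Lemma 5.2 to $Q'$, routed to the gate of $l(Q)$. The resulting bundles have cost
$$W=O\Big(\sum_{e\text{ thick}}\psi_e(z_{Qe})\Big).$$
Divide each bundle's payment equally among its packets. Let $\rho$ be the least scale such that at least half of $Q'$ has total share at most $\rho$. Then $\rho\le4W/|Q'|$. Keep these packets, and keep the bundles that contain at least one of them.

Consider a kept bundle of level $i\ge1$ at position $v$, and a kept packet $t$ in it. The distances $2^{-j}\mathrm{dist}_j$ are nonincreasing in $j$, so
$$\mathrm{dist}_i(\mathrm{gate}(t),v)\le2^i\rho .$$
Move the bundle to the center of a cell containing the ball of this radius around $v$. That cell contains the gates of all kept packets of the bundle. After all these moves, every kept itinerary therefore lies in the catalog.

A move increases the payments of the bundle and of its children by $O(H2^i\rho)$. There are at most $|Q'|/2^i$ bundles of level $i$, so the total increase is $O(H^2\rho|Q'|)=O(H^2W)$. By (7), continuing from the leader's gate to its location costs at most $|Q'|\lambda_{l(Q)}$.

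Remove the kept packets from $Q'$ and repeat. There are at most $H+1$ passes, and the sizes $|Q'|$ sum to at most $2|Q|$. Summing over the clusters, the plan costs at most $2\,\mathrm{Thin}+O(H^3R^{1-a})\,\mathrm{Thick}$. $\square$

Take $b=\lceil(\log_2n)^{1/5}\rceil$. Then $H^{O(H)}=n^{o(1)}$, so the algorithm runs in polynomial time. By Lemmas 5.1, 5.3 and 5.4, its ratio is $O(K+b^4)=O(\log^{4/5}n)$. This proves part 3 of Theorem 1.1.

## 6 Conclusions

When each edge has its own price and scale and $\beta>0$, the two growth exponents of the cost family determine, under (H), the approximation exponent of single-sink network design. There are two sources of superconstant hardness. Costs that stay nearly constant over long ranges give exponent $1$. In their absence, costs that stay nearly linear over long ranges give exponent $(1-\alpha)/(2-\alpha)$.

The intermediate exponent is exact only for quasi-polynomial time. For polynomial time we have placed it between $(1-\alpha)/(2-\alpha)$ and $4/5$, and we do not know its value. The two time bounds may have different answers, as they do for Directed Steiner Tree unless $\mathrm{FPT}=\mathrm{W}[1]$ [14]. It also remains to classify the families with $\beta=0$, and the variant in which edges have their own prices but share a single scale.
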